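# Information Filtering When Only the Contours Are Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

We study filtering of arbitrary streams, where the relevance label of an instance is revealed only if the instance is forwarded. Polylogarithmic regret is known to be attainable when the probability of relevance is a linear function, or a known transformation of one. We show that no functional form is needed. It is enough that each contour of the relevance probability is a hyperplane, whose margin measures the deviation from that level within a constant factor. The hyperplanes need not be parallel. In dimension $N$ and with margin $\gamma$, a deterministic rule with about the running time of ridge regression has regret $\widetilde O(N^{5/2}/\gamma)$, and we prove that the exponent $5/2$ is optimal. If only $m$ contours per scale are linear, we give upper and lower bounds that are exponential in $N/m^2$. Thus about $\sqrt N$ linear contours per scale are necessary and sufficient for regret polynomial in $N$ and in the logarithm of the horizon.

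## 1 Introduction

A filter watches a stream of documents, messages or applications and chooses which ones to pass on to a user. It is charged for each nonrelevant item it forwards and for each relevant item it drops, but it learns the relevance of an item only by forwarding it. The cost of this one-sided feedback depends on what is assumed about the user's judgements. The apple tasting model [12] constrains only the boundary between relevant and nonrelevant items. There, even very simple classes force order $\sqrt n$ mistakes in $n$ trials.

Cesa-Bianchi, Conconi and Gentile [5] proposed to exploit margins, and assumed that the expected label of $x\in\mathbb R^N$ is an unknown linear function $u^\top x$. They proved logarithmic regret for a featureless version of this model, and regret of order $N\sqrt n\,(\ln n)/\gamma$ on general streams with margin $\gamma$. Confidence ellipsoids later reduced the general bound to $\widetilde O(N^2/\gamma)$ [1], where $\widetilde O$ hides logarithmic factors. Related methods handle selective sampling [7] and known link functions [9]. All these analyses estimate the parameters of an exactly specified formula. They do not tell us which property of margins makes filtering easy.

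In this paper we keep only a geometric property of the linear model. For each level $p$, some hyperplane separates the instances with expected label above $p$ from those below $p$. The margin of an instance with respect to this hyperplane equals its deviation from $p$ within a factor $K$. This class is nonparametric. It contains all single-index models with an unknown increasing bi-Lipschitz link, and also models that have no index at all.

We give an efficient rule whose regret on this class is $\widetilde O(K^3N^{5/2}/\gamma)$, on streams that may adapt to the past. The rule does not know $\gamma$. With high probability it never drops an instance that the optimal rule forwards. For constant $K\ge2$ and long streams, we prove a lower bound that matches up to logarithmic factors. Hence the class is strictly harder than the linear one, but only polynomially so.

We then assume that only $m$ contours per scale are linear. This gives a family of models leading from noisy halfspaces to the class above. For constant $K$, the coefficient of $1/\gamma$ in the optimal regret is exponential in $N/m^2$, up to logarithmic terms in the exponent.

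The closest earlier work concerns single-index models. The Isotron [15, 16] and its agnostic analysis [13] learn them from i.i.d. labelled samples. The bandit algorithms of [17, 20] allow an unknown link but draw the instances from a regular distribution, and [17] leaves adversarial instances open. Bounds based on the eluder dimension [21] allow arbitrary streams, but require optimization over the function class, which here is not convex. We are not aware of earlier filtering bounds for nonparallel contours.

Several ingredients of our analysis come from elsewhere. Choosing a forecast at a sign change, so that no test can gain from it, is the method of calibration and defensive forecasting [10, 23]. The correlation between residuals and margins under a monotone link drives [13, 15, 16]. The cascade of scales is from [2], and the use of tensor powers to beat ellipsoids is from [4]. Our lower bounds use the hidden-item argument of [12], nearly orthogonal vectors as in [8, 18], and Jin's idea [14] of hiding an action along the learner's estimation error. The works [8, 18] also find a critical accuracy of order $1/\sqrt N$, for approximation by a single linear function.

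In Section 2 we define the model. In Section 3 we analyze an estimator, CONTOUR-EST, that works at a single scale. In Section 4 we combine copies of it into the filtering rule CONTOUR-FIL and bound its regret. Section 5 contains the lower bounds.

## 2 Relevance model, notation and preliminaries

Instances belong to an unknown subset $X$ of the unit ball of $\mathbb R^N$, on which an unknown *relevance function* $\Delta:X\to[-1,1]$ is defined. At each time $t=1,\dots,n$, where $n\ge2$, an adversary picks $x_t\in X$. It may use $\Delta$, random bits, and the past instances, decisions and revealed labels. The filter then forwards or drops $x_t$. Given everything so far, the label $Y_t\in\{-1,1\}$ has mean $\Delta_t=\Delta(x_t)$. The label is revealed only if $x_t$ is forwarded.

The optimal rule forwards exactly when $\Delta_t\ge0$. The *regret* $R_n$ is the sum of $|\Delta_t|$ over the trials in which the filter disagrees with this rule. As in [5], $\mathbb E[R_n]$ is the expected number of mistakes in excess of those of the optimal rule. Let $n_\gamma$ be the number of trials with $|\Delta_t|<\gamma$. A stream has *margin* $\gamma$ if $n_\gamma=0$.

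Fix $K,U\ge1$, both known to the filter. We say that a level $p\in[-1,1]$ is *linear* if there is $u_p\in\mathbb R^N$ with $\|u_p\|\le U$ such that, for all $x\in X$,

$$u_p^\top x=c\,(\Delta(x)-p)\qquad\text{for some } c=c(x,p)\in[1,K].\tag{1}$$

As usual, offsets are absorbed by a constant feature. No relation among the vectors $u_p$ is assumed. Our main model requires every level to be linear. The *$m$-contour model* requires this only for the levels in

$$\mathcal P_m=\{\,k2^{-j}/m\;:\;j=0,1,2,\dots,\ \ k=-m,\dots,m\,\}.$$

Every level is linear in each of the following examples.

- *Unknown link.* Let $\Delta(x)=f(u^\top x)$, where $f:\mathbb R\to\mathbb R$ has difference quotients in $[1/K,1]$. Take $u_p^\top x=u^\top x-f^{-1}(p)$. The identity link gives the model of [5].
- *Unknown link and normalization.* Let $\Delta(x)=f(u^\top x/v^\top x)$, with $f$ as above and $1\le v^\top x\le K'$. Then $u_p=u-f^{-1}(p)v$ satisfies (1) with constant $KK'$.
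- *One unknown function per word.* Let $x$ be a vector of word frequencies summing to one. Let each $f_i:[-1,1]\to\mathbb R$ have a zero, and difference quotients in $[-K,-1]$. Define $\Delta(x)$ as the root $p$ of $\sum_i x_if_i(p)=0$, and take $u_p=(f_1(p),\dots,f_N(p))$. Functions of this form are the implicit utilities of [6].

We write $\|v\|_A^2=v^\top Av$, and $|A|$ for the determinant of $A$. The tensor power $x^{\otimes r}$ is viewed as a vector in the space of symmetric tensors, which has dimension $D_r=\binom{N+r-1}{r}$. It satisfies $(v^{\otimes r})^\top x^{\otimes r}=(v^\top x)^r$.

We use the following inequality [1, Theorem 1]. Let $z_t$ be predictable vectors, let $\eta_t$ be conditionally centered and 1-sub-Gaussian, and put $A_t=I+\sum_{i\le t}z_iz_i^\top$. Then, with probability at least $1-\delta$,

$$\Big\|\sum_{i\le t}\eta_iz_i\Big\|^2_{A_t^{-1}}\le\ln|A_t|+2\ln(1/\delta)\qquad\text{for all }t.\tag{2}$$

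## 3 A single-scale problem

We first consider a restricted task, in the style of [19]. A scale $\varepsilon\in[n^{-1/2},1]$ is given, and at most $n$ instances arrive, each promised to satisfy $|\Delta(x)|\le\varepsilon$. On each instance the algorithm must either request the label or return an estimate within $\varepsilon/4$ of $\Delta(x)$. We assume that the $M=2m+1$ levels $p_k=k\varepsilon/m$, for $k=-m,\dots,m$, are linear.

Regressing $Y-p$ on $x$ does not recover $u_p$, because the factor $c$ in (1) is arbitrary. However, (1) gives $(\Delta(x)-p)\,u_p^\top x\ge(u_p^\top x)^2/K$. So if the regression explains almost nothing, its training instances must lie near the contour of level $p$. By linearity, so does every combination of them with small coefficients. We therefore keep one regression per level, and route the examples so that the regressions explain little. Each example is split between two adjacent levels that predict residuals of opposite signs. Whatever the label, the first-order gain of one then cancels the first-order loss of the other.

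The algorithm has a degree parameter $s\ge1$. The main model needs only $s=1$, and larger degrees are used in Section 4.2. Set

$$r=2s-1,\quad W=U\sqrt n,\quad\Lambda=8\ln(mnU),\quad G=rD_r\Lambda,\quad G'=sD_s\Lambda,\quad\kappa=(8K)^{2s}.$$

Note that $5\le G'\le G$. An instance $x$ is mapped to $\phi=(Wx)^{\otimes r}$ and $\chi=(Wx)^{\otimes s}$. Level $k$ stores matrices $A_k$ and $C_k$, a vector $b_k$ and a total weight $T_k$. When $s=1$ we have $\phi=\chi$ and $A_k=C_k$. The following quantities are always evaluated at the current state:

$$S_k=b_k^\top A_k^{-1}\phi,\qquad\ell_k=\phi^\top A_k^{-1}\phi,\qquad\sigma_k=\chi^\top C_k^{-1}\chi,\qquad V_k=b_k^\top A_k^{-1}b_k,$$

$$\pi_k=2G-\ln|C_k|,\qquad\beta_k=\frac{2T_k}{(2m)^{2s}}+\frac{2V_k+6G}{\varepsilon^2}.$$

Here $S_k$ is the residual predicted by level $k$, and $V_k$ is the sum of squares explained by its regression.

> **Algorithm:** CONTOUR-EST.
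> **Parameters:** scale $\varepsilon$; integers $m,s\ge1$.
> **Initialization:** $A_k=I$, $C_k=I$, $b_k=0$, $T_k=0$ for all $k$.
> On receiving an instance $x$:
>
> 1. **If** $S_{-m}<0$ **then** $b_{-m}\leftarrow b_{-m}-(S_{-m}/\ell_{-m})\phi$. **If** $S_m>0$ **then** $b_m\leftarrow b_m-(S_m/\ell_m)\phi$.
> 2. Find $k$ with $S_k\ge0\ge S_{k+1}$, and weights $\omega_k,\omega_{k+1}\ge0$ summing to one, such that
> $$\sum_{i\in\{k,k+1\}}\pi_i\,\omega_i\,\frac{S_i}{1+\omega_i\ell_i}=0.\tag{3}$$
> Let $q=(p_k+p_{k+1})/2$. Let the *leader* $i^*\in\{k,k+1\}$ be an index with $\omega_{i^*}\ge1/2$.
> 3. **If** $\kappa\beta_{i^*}\sigma_{i^*}\le1$ **then** return $\widehat\Delta=p_{i^*}$.
> 4. **Else** request the label $Y$, and for $i\in\{k,k+1\}$ update
> $A_i\leftarrow A_i+\omega_i\phi\phi^\top$; $\ C_i\leftarrow C_i+\omega_i\chi\chi^\top$; $\ b_i\leftarrow b_i+\omega_i(Y-q)\phi$; $\ T_i\leftarrow T_i+\omega_i$.

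Figure 1: The estimator CONTOUR-EST, analyzed in Lemmas 1 and 2.

The eigenvalues of $A_k$ never exceed $1+nW^{2r}\le(1+n^2U^2)^r$, and likewise for $C_k$ with $s$ in place of $r$. Hence

$$0\le\ln|A_k|\le G,\qquad0\le\ln|C_k|\le G',\qquad G\le\pi_k\le2G.\tag{4}$$

A correction in step 1 lowers $V_k$ by $S_k^2/\ell_k$ and makes the new $S_k$ zero. After step 1 we thus have $S_{-m}\ge0\ge S_m$, so the index in step 2 exists. The left side of (3) is nonpositive at $\omega_k=0$ and nonnegative at $\omega_k=1$. So the weights exist too, and they are found by solving a quadratic equation. The ratio $S_i/(1+\omega_i\ell_i)$ is the ridge margin with the current instance included in the matrix, as in [3, 5, 22].

Let $\zeta_k=\sum_t\omega_{k,t}(Y_t-\Delta_t)\phi_t$. The sum runs over the requests made so far, and $\omega_{k,t}=0$ if level $k$ was not updated. Let $\mathcal E$ be the event that $\|\zeta_k\|^2_{A_k^{-1}}\le2G$ for all $k$ at all times. We apply (2) with $z_t=\sqrt{\omega_{k,t}}\,\phi_t$, $\eta_t=\sqrt{\omega_{k,t}}\,(Y_t-\Delta_t)$ and $\delta=e^{-\Lambda/2}$. Whether or not the promise is kept, this gives

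$$\mathbb P(\mathcal E)\ge1-M(mn)^{-4}.\tag{5}$$

**Lemma 1** *Suppose that $\mathcal E$ holds and that all instances received so far, including the current one $x$, keep the promise. If* CONTOUR-EST *returns $\widehat\Delta$, then $|\widehat\Delta-\Delta(x)|\le\varepsilon/4$.*

*Proof.* Let $k$ be the leader. Put $v=u_{p_k}/(2K\varepsilon)$, so that $\|v\|\le W$. For an instance that keeps the promise, write $h=v^\top x$. By (1), $h$ has the sign of $\Delta(x)-p_k$, and

$$2\varepsilon|h|\le|\Delta(x)-p_k|\le2K\varepsilon|h|.\tag{6}$$

In particular $|h|\le1$. Define $H=\sum_t\omega_{k,t}h_t^{2s}$.

Whenever $\omega_{k,t}>0$ we have $|q_t-p_k|=\varepsilon/(2m)$. Since $r$ is odd, and $a|h|^r\le h^{2s}+a^{2s}$ for $a\ge0$, it follows from (6) that

$$(\Delta_t-q_t)h_t^r\ \ge\ 2\varepsilon h_t^{2s}-\frac{\varepsilon}{2m}|h_t|^r\ \ge\ \varepsilon\big(h_t^{2s}-(2m)^{-2s}\big).\tag{7}$$

Let $\theta=(v/W)^{\otimes r}$. Then $\|\theta\|\le1$ and $\theta^\top\phi_t=h_t^r$. As $|h_t|\le1$ and $r\ge s$, we get $\|\theta\|^2_{A_k}\le1+H$.

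The corrections of step 1 never decrease $\theta^\top b_k$. Indeed, for $k=-m$ they add a positive multiple of $\phi$, and the promise gives $h\ge0$. For $k=m$ both signs are reversed. Therefore $\sum_t\omega_{k,t}(\Delta_t-q_t)h_t^r\le\theta^\top(b_k-\zeta_k)$. Summing (7) with weights $\omega_{k,t}$ and applying Cauchy–Schwarz, we obtain

$$H-\frac{T_k}{(2m)^{2s}}\ \le\ \frac{\sqrt{V_k}+\sqrt{2G}}{\varepsilon}\sqrt{1+H}\ \le\ \frac{1+H}2+\frac{V_k+2G}{\varepsilon^2}.$$

Since $G/\varepsilon^2\ge1$, this implies $1+H\le\beta_k$.

Finally, let $\theta'=(v/W)^{\otimes s}$, so that $\|\theta'\|^2_{C_k}\le1+H$. The current instance satisfies

$$h^{2s}=(\theta'^\top\chi)^2\le(1+H)\,\sigma_k\le\beta_k\sigma_k\le1/\kappa.$$

Thus $|h|\le1/(8K)$, and (6) gives the claim. $\square$

The next lemma bounds the number of requests. It holds for every sequence of instances and labels.

**Lemma 2** *Suppose that*

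$$16\,G'\,(4K/m)^{2s}\le1.\tag{8}$$

*Then* CONTOUR-EST *requests at most $Q/\varepsilon^2$ labels, where $Q=2000\,m\kappa G^2$.*

*Proof.* Consider a request, and use a prime to denote the value of $A_i$ or $V_i$ after the update. Put $\rho=Y-q$, so that $|\rho|\le2$. For each of the two updated levels, the Sherman–Morrison formula gives

$$V_i'-V_i=\frac{2\rho\,\omega_iS_i+\rho^2\omega_i^2\ell_i-\omega_iS_i^2}{1+\omega_i\ell_i}\ \le\ 2\rho\,\frac{\omega_iS_i}{1+\omega_i\ell_i}+4\ln(1+\omega_i\ell_i).$$

The update raises $\ln|A_i|$ by $\ln(1+\omega_i\ell_i)$, and it raises $\ln|C_i|$ by $g_i=\ln(1+\omega_i\sigma_i)$.

We use the potential $\Psi=\sum_i\pi_iV_i$. By (3), the terms linear in $\rho$ cancel. So the update changes $\Psi$ by

$$\sum_i\pi_i(V_i'-V_i)-\sum_ig_iV_i'\ \le\ 8G\sum_i\ln(1+\omega_i\ell_i)-\sum_ig_iV_i'.$$

The potential starts at zero, stays nonnegative, and does not increase in step 1. Summing over requests and using (4),

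$$\sum_{\text{requests}}\ \sum_ig_iV_i'\ \le\ 8MG^2.\tag{9}$$

Let $T$ be the number of requests, and let $\overline T_i$ be the final value of $T_i$. Then $\sum_i\overline T_i=T$. Call a request *regular* if its leader $i$ has $\omega_i\ell_i\le1$ and $\omega_i\sigma_i\le1$. Any other request at least doubles one of the $2M$ determinants. By (4), there are at most $2MG/\ln2\le3MG$ such requests.

Take a regular request with leader $i$. We have $A_i'\preceq2A_i$ and $\|\omega_i\rho\phi\|_{(A_i')^{-1}}\le2$. Hence $\sqrt{V_i}\le\sqrt2\,(\sqrt{V_i'}+2)$, which yields $V_i\le4V_i'+16$ and so $2V_i+6G\le8V_i'+13G$. Also $\sigma_i\le2\omega_i\sigma_i\le4g_i$. Since the test in step 3 failed,

$$1<\kappa\beta_i\sigma_i\le4\kappa\,g_i\left(\frac{2\overline T_i}{(2m)^{2s}}+\frac{8V_i'+13G}{\varepsilon^2}\right).$$

Now sum over the regular requests. For each $i$, the increments $g_i$ add up to at most $G'$. Together with (9), this gives

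$$T\ \le\ 3MG+8G'(4K/m)^{2s}\,T+308\,\kappa MG^2/\varepsilon^2.$$

By (8), the middle term is at most $T/2$. The result follows from $M\le3m$ and $3MG\le\kappa MG^2/\varepsilon^2$. $\square$

The decreasing multipliers $\pi_i$ are what produce (9). Constant multipliers would give only $V_i=O(MG)$ for each level, and would lose a factor $M$ in the bound.

## 4 Least squares filtering along contours

We remove the promise by running one copy of CONTOUR-EST per scale. Each copy either settles the trial or certifies the promise for the next copy.

> **Algorithm:** CONTOUR-FIL.
> **Parameters:** integers $m,s\ge1$.
> **Initialization:** let $J=\lfloor\frac12\log_2n\rfloor$. For $j=0,\dots,J$, start a copy of CONTOUR-EST at scale $\varepsilon_j=2^{-j}$.
> Loop for $t=1,\dots,n$:
>
> 1. For $j=0,\dots,J$, pass $x_t$ to copy $j$.
>    - **If** it requests the label, **then** forward $x_t$, give $Y_t$ to copy $j$, and end the trial.
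>    - **If** it returns $\widehat\Delta$ with $|\widehat\Delta|>\varepsilon_j/4$, **then** forward $x_t$ exactly when $\widehat\Delta>0$, and end the trial.
> 2. **If** no copy ended the trial, **then** forward $x_t$.

Figure 2: The filtering rule CONTOUR-FIL, analyzed in Theorem 3.

**Theorem 3** *In the $m$-contour model, run* CONTOUR-FIL *with parameters $m,s$ satisfying (8), and let $Q$ be as in Lemma 2. With probability at least $1-1/n$, the rule forwards every instance with $\Delta_t\ge0$, and*

$$R_n\le\gamma\,n_\gamma+\frac{3Q}{\gamma}\qquad\text{for all }\gamma>0.$$

*On the same event, it uses at most $n_\gamma+2Q/\gamma^2$ labels for its updates, for all $\gamma>0$.*

*Proof.* By (5), the events $\mathcal E$ of all copies hold together except with probability $3mn\,(mn)^{-4}\le1/n$. Assume that they hold.

All instances keep the promise of copy 0. Suppose that all instances passed to copy $j$ keep its promise. By Lemma 1, any instance that continues past copy $j$ has $|\Delta_t|\le\varepsilon_j/4+\varepsilon_j/4=\varepsilon_j/2$. By induction on $j$, all promises are kept.

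By Lemma 1 again, an estimate with $|\widehat\Delta|>\varepsilon_j/4$ has the strict sign of $\Delta_t$. So only instances with $\Delta_t<0$ are dropped, and regret arises only from requests and from step 2.

Trials with $|\Delta_t|<\gamma$ contribute at most $\gamma n_\gamma$. Any other instance reaches only copies with $\varepsilon_j\ge\gamma$. A request by copy $j$ costs at most $\varepsilon_j$, so by Lemma 2 these requests cost at most $\sum_{j:\,\varepsilon_j\ge\gamma}Q/\varepsilon_j\le2Q/\gamma$. Their number is at most $\sum_{j:\,\varepsilon_j\ge\gamma}Q/\varepsilon_j^2\le2Q/\gamma^2$.

An instance that reaches step 2 has $|\Delta_t|\le\varepsilon_J/2\le n^{-1/2}$. If also $|\Delta_t|\ge\gamma$, its cost is at most $\Delta_t^2/\gamma\le1/(n\gamma)$. Such instances add at most $1/\gamma$ in total. $\square$

### 4.1 All contours linear

When every level is linear, we are free to choose $m$. This gives our main upper bound.

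**Theorem 4** *Suppose that every level is linear. Run* CONTOUR-FIL *with $s=1$ and the least $m$ satisfying (8). Then Theorem 3 holds with*

$$Q=O\big(K^3N^{5/2}\ln^{5/2}(KNUn)\big).$$

*In particular, $\mathbb E[R_n]\le3Q/\gamma+1$ on streams with margin $\gamma$, and $\mathbb E[R_n]\le2\sqrt{3Qn}+1$ on all streams. Each trial takes $\widetilde O(N^2+KN^{3/2})$ arithmetic operations.*

*Proof.* For $s=1$, condition (8) reads $m^2\ge2048\,K^2N\ln(mnU)$. It holds for some $m=O\big(K\sqrt{N\ln(KNUn)}\big)$. Substituting this, $\kappa=64K^2$ and $G=N\Lambda$ into $Q$ gives the first claim.

The failure event contributes at most 1 to $\mathbb E[R_n]$. The bound for all streams follows from $n_\gamma\le n$ with $\gamma=\sqrt{3Q/n}$.

Each copy maintains $A_k^{-1}$ and $A_k^{-1}b_k$. It computes all the $S_k$ in $O(mN)$ operations. It needs the other quantities for at most four levels, at a cost of $O(N^2)$. $\square$

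The rates $1/\gamma$ and $\sqrt n$ are those of the parametric model, although no differentiability of $\Delta$ is assumed.

### 4.2 Few linear contours

If $m$ is too small for degree one, we can satisfy (8) by raising the degree.

**Theorem 5** *In the $m$-contour model with $m\ge20K$, there is a choice of $s$ for which Theorem 3 holds with*

$$Q=m^{O(K^2N/m^2+\ln\Lambda)}.$$

*Proof.* Take $s=\lceil\max\{400K^2N/m^2,\ \log_2(16\Lambda)\}\rceil$. Since $D_s\le(e(1+N/s))^s$,

$$16G'\Big(\frac{4K}m\Big)^{2s}\le16s\Lambda\left(\frac{16eK^2}{m^2}+\frac{16eK^2N}{m^2s}\right)^s\le16s\Lambda\,4^{-s}\le1.$$

So (8) holds. Moreover $D_r\le(e(1+m^2/400))^r\le m^{4s}$, $\kappa\le m^{2s}$ and $r\Lambda\le8^s$. Hence $Q=m^{O(s)}$. $\square$

## 5 Lower bounds

Both lower bounds hold for all filters, including randomized and inefficient ones. The streams consist of blocks, each of which repeats a single instance. The *view* of the filter consists of its random bits, the instances it has received, and the labels revealed to it.

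**Lemma 6** *Consider two experiments containing a block at the same trials. Suppose that the view before the block and the instance of the block have the same joint law in both. Suppose also that in each experiment, given everything drawn before them, the labels of the block are i.i.d. with mean in $[-\alpha,\alpha]$. Let $\tau=1/(32\alpha^2)$, and let $F$ be the number of forwards in the block. If $\mathbb E[F]\le\tau/4$ in the first experiment, then $\mathbb P(F<\tau)\ge1/2$ in the second.*

*Proof.* By Markov's inequality, $\mathbb P(F<\tau)\ge3/4$ in the first experiment. Draw the labels of the block in advance, in the order in which they would be revealed. The event $F<\tau$ is determined by the earlier view, the instance, and the first $\lfloor\tau\rfloor$ of these labels.

Each label has Kullback–Leibler divergence at most $\alpha^2$ from a fair coin. By Pinsker's inequality, replacing these labels by fair coins changes the probability of the event by at most $\sqrt{\tau\alpha^2/2}=1/8$ in either experiment. After the replacement, the two probabilities are equal. $\square$

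### 5.1 The number of contours

The first result shows that the exponent $N/m^2$ in Theorem 5 is needed, even for a stream fixed in advance.

**Theorem 7** *There is an absolute constant $c>0$ such that the following holds for all $N\ge2$, $m\ge1$, $0<\gamma\le1/8$ and $n\ge\gamma^{-2}$. For every filter there are a relevance function in the $m$-contour model with $K=2$ and $U=4$, and a fixed stream with margin $\gamma$, such that*

$$\mathbb E[R_n]\ge c\,\min\big\{e^{cN/m^2}/\gamma,\ \sqrt n\big\}.$$

*Proof.* Let $\varepsilon\in[2\gamma,4\gamma)$ be a power of two, and put $a=\varepsilon-\varepsilon/(4m)$. Then $\gamma\le a<4\gamma$. Each level in $\mathcal P_m$ either is a multiple of $\varepsilon/m$ or has magnitude at most $\varepsilon/2$. Hence $|a+p|\ge\varepsilon/(4m)$ for all $p\in\mathcal P_m$.

Let $\eta=1/(24m)$ and $B=\big\lfloor\min\{e^{(N-1)\eta^2/4},\,a\sqrt n\}\big\rfloor\ge1$. Two random normalized sign vectors in $\mathbb R^{N-1}$ have inner product of magnitude above $\eta$ with probability at most $2e^{-(N-1)\eta^2/2}$. By a union bound, there are unit vectors $z_1,\dots,z_B$ with $|z_i^\top z_j|\le\eta$ for $i\ne j$.

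The set $X$ consists of the $B$ points $(1,z_i)/\sqrt2$. The stream shows each in turn for $L=\lfloor n/B\rfloor$ trials, and repeats the last one in any remaining trials. The relevance function $\Delta^0$ equals $-a$ everywhere. The function $\Delta^i$ equals $a$ at the $i$-th point and $-a$ elsewhere.

Every level of $\Delta^0$ is linear. For $\Delta^i$ and $p\in\mathcal P_m$, consider the function $-a-p+2a\,z_i^\top z$, which is linear in the instance $(1,z)/\sqrt2$. It equals $\Delta^i-p$ at the $i$-th point. Elsewhere it differs from $\Delta^i-p$ by at most $2a\eta\le|a+p|/3$. Multiplying it by $3/2$ gives (1) with $K=2$ and $U=4$.

Let $\tau=1/(32a^2)$. If every block has more than $\tau/4$ expected forwards under $\Delta^0$, then the expected regret under $\Delta^0$ is at least $aB\tau/4=B/(128a)$. Otherwise Lemma 6 applies to some block $i$. Since $L\ge\sqrt n/(2a)\ge2\tau$, the expected regret under $\Delta^i$ is then at least $a(L-\tau)/2\ge\sqrt n/8$. $\square$

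Consequently, for $m=o(\sqrt{N/\ln N})$ no filter has regret polynomial in $N$ and $\ln n$, even at constant margin. On the other hand, Theorem 3 with $s=1$ gives such a bound once $m$ reaches a suitable multiple of $K\sqrt{N\ln(KNUn)}$.

### 5.2 The exponent 5/2

We now show that Theorem 4 is tight. The construction places about $\sqrt N$ independent linear problems at different levels. Each of them costs order $N^2/\gamma$.

**Theorem 8** *There are absolute constants $c,N_0>0$ such that the following holds for all $N\ge N_0$, $0<\gamma\le1/2304$ and $n\ge N^5/\gamma^2$. For every filter there are a relevance function whose levels are all linear, with $K=2$ and $U=\sqrt N$, and an adversary whose streams have margin $\gamma$, such that*

$$\mathbb E[R_n]\ge\frac{c\,N^{5/2}}{\gamma\sqrt{\ln N}}.$$

*Proof.* We take $N_0$ large enough for the estimates below. Set

$$d=\Big\lfloor\frac{N-2}2\Big\rfloor,\quad\eta=\sqrt{\frac{80\ln d}d},\quad P=\Big\lfloor\frac1{1664\,\eta}\Big\rfloor,\quad a_i=-\frac1{32}+26\eta i\quad(1\le i\le P).$$

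Then $1\le P\le\sqrt d$, $\eta\le1/128$ and $a_i\in[-1/32,-1/64]$. Also set

$$\lambda=128\gamma,\quad\alpha=9\lambda\le\tfrac12,\quad\tau=\frac1{32\alpha^2},\quad B=d^2,\quad L=\lceil PB\tau\rceil.$$

Note that $L\le2d^{5/2}\tau$ and $PBL\le n$.

*The relevance functions.* For $|a|\le1$ and $z\in\mathbb R^d$ with $\|z\|\le4$, let $x(a,z)=(1,a,z,az)/6$, padded with a zero if necessary. This point lies in the unit ball. Fix $\xi_1,\dots,\xi_P\in\mathbb R^d$ of norm at most 2, and call $z$ *neutral* if $|\xi_j^\top z|\le\eta$ for all $j$. For $k\le P$, let $X_k$ consist of all points $x(a_k,z)$, together with the points $x(a_i,z)$ with $i<k$ and $z$ neutral. Define

$$\Delta(x(a_i,z))=\lambda\,(a_i+\xi_i^\top z).\tag{10}$$

This has magnitude at most $\alpha$, whether or not $z$ is neutral.

We claim that every level $p$ is linear on $X_k$. Let $q=p/\lambda$, and let $a_j$ be nearest to $q$ among $a_1,\dots,a_k$. Consider

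$$\Phi(a,z)=a-q+\xi_j^\top z+\frac{a-a_j}{a_k-a_j}\,(\xi_k-\xi_j)^\top z,$$

where the last term is omitted if $j=k$. This is a linear function of $x(a,z)$. It equals $(\Delta-p)/\lambda$ when $a\in\{a_j,a_k\}$.

At any other point $x(a_i,z)$ of $X_k$, the vector $z$ is neutral and $|a_i-q|\ge|a_i-a_j|/2=13\eta|i-j|$. Therefore

$$|\Delta-p|/\lambda\ge12\eta|i-j|,\qquad|\Phi-(\Delta-p)/\lambda|\le2\eta+2\eta|i-j|\le4\eta|i-j|.$$

So $u_p^\top x=\frac32\lambda\Phi$ satisfies (1) with $K=2$. Its coefficient vector has norm $O(1/\eta)$, which is at most $\sqrt N$ for large $N$. This proves the claim.

*Two ideal experiments.* Draw $\xi_1,\dots,\xi_P$ independently from the law $\nu$ of $\mathcal N(0,I/d)$ conditioned on the ball of radius 2. Labels are generated by (10).

The *null experiment* has $P$ phases, each made of $B$ blocks of length $L$. Before each block of phase $i$, consider the distribution whose density with respect to $\nu$ is proportional to

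$$\xi\mapsto\prod_t\big(1+Y_t\,\lambda(a_i+\xi^\top z_t)\big),\tag{11}$$

where the product runs over the labels revealed so far in phase $i$. Let $\bar\xi$ be its mean, and let $\xi'$ be a fresh sample from it. The block repeats the *decoy* $x(a_i,z)$, where $z=\xi'-\bar\xi$. Given the view, a decoy is independent of $\xi_1,\dots,\xi_P$. By induction, (11) is therefore the posterior of $\xi_i$ given the view.

The *planted experiment*, for a given block of phase $k$, follows the null experiment up to that block. In that block it uses $z=\xi_k-\bar\xi$, and it stops afterwards. Given the view, $\xi_k$ and $\xi'$ have the same law. So the two experiments satisfy the distributional assumptions of Lemma 6.

*Decoys are neutral.* We use Hargé's inequality [11]. It states that if $Z$ is a centered Gaussian vector, and $\xi$ has a log-concave density with respect to the law of $Z$, then $\mathbb E\,g(\xi-\mathbb E\xi)\le\mathbb E\,g(Z)$ for every convex $g$. The posterior has this form with $Z\sim\mathcal N(0,I/d)$, because the factors in (11) are positive and affine on the ball. Taking $g$ quadratic and then exponential, we see that a posterior sample $\xi$ satisfies

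$$\operatorname{Var}(v^\top\xi)\le\frac{\|v\|^2}d\ \text{ for all }v,\qquad\mathbb P\big(|v^\top(\xi-\bar\xi)|>\eta\big)\le2e^{-d\eta^2/8}=2d^{-10}\ \text{ for }\|v\|\le2.\tag{12}$$

Apply the tail bound to $\xi'$ with $v=\xi_j$, conditionally on the view and on $\xi_1,\dots,\xi_P$. In either experiment, all decoys have neutral $z$ except with probability $2P^2Bd^{-10}\le2d^{-7}$. A neutral decoy has $\Delta\le-\lambda/128=-\gamma$.

*The actual adversaries.* Each experiment gives a legal adversary, on $X_P$ for the null experiment and on $X_k$ for a planted one. The adversary follows the experiment until it ends, or until the next instance is a nonneutral decoy or a planted instance with $\Delta<\gamma$. From then on it repeats $x(a_1,0)$. Its streams always have margin $\gamma$. It suffices to bound the regret on average over $\xi_1,\dots,\xi_P$, since some fixed choice then attains the bound. We distinguish two cases.

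*Case 1: the null experiment has at least $PB\tau/4$ expected forwards.* Runs containing a nonneutral decoy contribute at most $2d^{-7}PBL\le PB\tau/8$ to this expectation. In the other runs, each forward costs at least $\gamma$. So the null adversary causes expected regret at least $\gamma PB\tau/8$.

*Case 2: it has fewer.* Then some phase $k$ has at most $B\tau/4$ expected forwards, and some block of this phase has at most $\tau/4$. We plant in that block. By Lemma 6, with probability at least $1/2$ the filter forwards the planted instance fewer than $\tau$ times. It remains to show that this instance is likely to have $\Delta\ge\gamma$.

Let $\mathcal I$ be the mutual information between $\xi_k$ and the view before the block. Only the labels revealed in phase $k$ contribute to it. Bounding Kullback–Leibler divergence by chi-square divergence and using (12), each such label contributes at most

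$$\frac{\operatorname{Var}(\lambda\,z^\top\xi_k\mid\text{view})}{1-\alpha^2}\le\frac{22\lambda^2}d.$$

By the chain rule, $\mathcal I\le(22\lambda^2/d)\,B\tau/4\le d/400$.

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. The density of $\nu$ is at most $\frac43(d/2\pi)^{d/2}$, since the conditioning event has probability at least $3/4$. Hence every ball of radius $1/4$ has $\nu$-measure at most $\frac43(\sqrt e/4)^d\le2^{-d}$. As $\bar\xi$ is a function of the view, Fano's inequality gives

$$\mathbb P\big(\|\xi_k-\bar\xi\|\le1/4\big)\le\frac{\mathcal I+\ln2}{d\ln2}\le\frac18.$$

By (12) with $v=\bar\xi$, we also have $|\bar\xi^\top(\xi_k-\bar\xi)|\le\eta$ except with probability $2d^{-10}$. Outside these two exceptional events, the planted vector satisfies

$$\xi_k^\top z=\|\xi_k-\bar\xi\|^2+\bar\xi^\top(\xi_k-\bar\xi)\ge\frac1{16}-\eta,$$

and so the planted instance has $\Delta\ge\lambda(1/32-\eta)\ge\gamma$.

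All exceptional events, including a nonneutral decoy, have total probability at most $1/4$. So with probability at least $1/4$, the adversary presents the planted block and the filter drops more than $L-\tau$ of its trials. The expected regret is at least $\gamma(L-\tau)/4\ge\gamma PB\tau/8$.

In both cases we obtain $\gamma PB\tau/8$, which is of order $N^{5/2}/(\gamma\sqrt{\ln N})$. $\square$

Theorems 4 and 8 determine the minimax regret with margin $\gamma$ up to logarithmic factors, for constant $K\ge2$, $U\ge\sqrt N$ and $n\ge N^5/\gamma^2$. The adversary of Theorem 8 reacts to the revealed labels, and we do not know the optimal exponent of $N$ for streams fixed in advance. We also do not claim that the dependence on $K$, or the exponent of $N$ in the margin-free bound of Theorem 4, is optimal.
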